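# On the Smooth Points of Production Sets in Infinite Dimensional Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marginal rates of substitution are defined at the smooth points of a production set, where the supporting price is unique up to scale. Consider a separable Banach space ordered by a closed pointed cone with dense span. We show that every proper closed convex set with free disposal has a smooth point if and only if the positive cone of the bidual has an interior point. The same condition is necessary and sufficient for the Khan-Peck interiority theorem to hold when prices are restricted only at smooth points. Behind this lies a sharp extension of Mazur's theorem to sets with empty interior. In a separable Banach space, smooth points are dense in the boundary of every closed convex set that is not Haar null, while every Haar null closed convex set lies in a proper closed convex set with no smooth point.

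## 1. Introduction

A marginal rate of substitution is a ratio of supporting prices, and it is determinate at a production plan when these prices are unique up to scale. Such a plan is called a smooth point. For a convex set with interior in a separable Banach space, Mazur's theorem [7] supplies a dense set of smooth points in the boundary. In most infinite dimensional commodity spaces, however, "free disposal" does not produce an interior. Khan-Vohra [6] assume instead that the normalized supporting prices all dominate one nonzero positive functional, and they read this as "bounded marginal rates of substitution." Khan-Peck [5] prove that in an ordered Banach space this assumption forces a closed convex set with free disposal to have an interior point.

The Khan-Vohra condition restricts every supporting price, including those at kinks, where marginal rates are not defined. In this note we ask two questions. Does a convex technology with free disposal have marginal rates of substitution anywhere? And is it enough, for the Khan-Peck theorem, to bound these rates where they exist? Mazur's theorem is of no help, since an interior point is what is to be found.

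For a separable Banach space ordered by a closed pointed cone with dense span, the two questions have the same answer. It is affirmative for all technologies precisely when the positive cone of the *bidual* has an interior point. Among separable Banach lattices, this singles out those lattice isomorphic to AM-spaces. Thus the answer is yes in $c_0$, whose own positive cone has empty interior, and no in $\ell^p$, $1\le p<\infty$. Whenever the answer is no, there is an irreversible technology with empty interior whose marginal rates exist at some plans and are the same at all of these.

The main step does not involve an order. We extend Mazur's density theorem to closed convex sets in separable Banach spaces whose weak\* closure in the bidual has a norm-interior point. We also show that every other closed convex set lies in a proper closed convex set with no smooth point. By a theorem of Ravasini [10], the sets of the first kind are exactly those that are not Haar null. The separable Banach lattices whose positive cone is not Haar null are characterized in [9]. Our proofs use neither result.

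It is familiar that Mazur's theorem can fail without an interior: the unit ball of $\ell^1$, regarded as a subset of $\ell^2$, has no smooth point. The closest positive results known to us are those of Verona [11] and Rainwater [8], on the generic differentiability of convex functions that are locally Lipschitz on the non-support points of a convex set. We have no Lipschitz hypothesis, and our smooth points can be meagre in the boundary. One step in our argument is an approximate form of Choquet's lemma on slices at extreme points [3].

Section 2 contains the results and Section 3 three examples. Section 4 treats dual Banach lattices, the setting of the counterexamples in [5].

## 2. The Results

Let $X\neq\{0\}$ be a real Banach space. For a nonempty closed convex $C\subset X$ and $x\in C$, let
$$\alpha(f,C)=\sup_{y\in C}f(y),\qquad N_C(x)=\{f\in X^*: f(x)=\alpha(f,C)\}.$$
We drop the subscript when the set is clear. The point $x$ is a *support point* if $N(x)\ne\{0\}$. It is *smooth* if $N(x)$ contains exactly one functional of norm one, which is then denoted by $f_x$.

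We shall use three standard theorems.

* *Bishop-Phelps* [1]. The support points of $C$ are dense in its boundary. For each $y\notin C$ there are $x\in C$ and $f\in N(x)$ with $f(y)>f(x)$.
* *Brøndsted-Rockafellar* [2]. If $\delta,\rho>0$, $y\in C$ and $f(y)\ge\alpha(f,C)-\delta\rho$, there are $y'\in C$ and $f'\in N(y')$ with $\|y'-y\|\le\delta$ and $\|f'-f\|\le\rho$.
* *The sum rule* [12, Section 2.8]. For two proper convex functions on a locally convex space, one of which is continuous at a point where both are finite, the subdifferential of the sum is the sum of the subdifferentials.

We also need two elementary facts.

(1) If $x_j\to x$ in norm and $f_j\in N(x_j)$ is a bounded sequence, then its weak\* cluster points lie in $N(x)$.

(2) A set with a smooth point $x$ has a non-support point.

For (2), note that $-f_x\notin N(x)$, so $f_x(y)<f_x(x)$ for some $y\in C$. Then $N((x+y)/2)=N(x)\cap N(y)=\{0\}$.

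Call $C$ *thick* if there are $\zeta\in X^{**}$ and $r>0$ such that
$$\zeta(f)+r\|f\|\le\alpha(f,C)\qquad\text{for all }f\in X^*.\tag{3}$$
This says that the weak\* closure of $C$ in $X^{**}$ contains the ball of radius $r$ about $\zeta$. Thickness passes to translates and supersets. When $X$ is separable, $C$ is thick if and only if it is not Haar null [10].

We begin with

**Theorem 1.** *Let $C$ be a thick closed convex subset of a separable Banach space. Then*

*(i) the smooth points of $C$ are dense in its boundary;*

*(ii) $C$ is the intersection of the half-spaces $\{y: f_x(y)\le f_x(x)\}$, $x$ smooth;*

*(iii) for every $x_0\in C$, $N(x_0)$ is the weak\* closed convex cone generated by $0$ and the weak\* limits of sequences $f_{x_j}$, where the $x_j$ are smooth and $x_j\to x_0$.*

*Proof.* It suffices to establish the following.

(A) If $f_0\in N(x_0)$ and $f_0(e)>0$ for some $e\in X$, then there are $c>0$ and smooth points $x_j\to x_0$ with $f_{x_j}(e)\ge c$.

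Indeed, (i) follows from (A) and the Bishop-Phelps theorem. So does (ii), on taking $e=y-x_0$, where $y\notin C$ and $f_0(y)>f_0(x_0)$. The cone in (iii) lies in $N(x_0)$ by (1). If it omitted some $f_0\in N(x_0)$, there would be an $e$ that is nonpositive on the cone and has $f_0(e)>0$. This contradicts (A), since the dual ball is weak\* sequentially compact.

*Step 1: a Baire space of support points.* With $\zeta,r$ as in (3), put $\xi=(2/r)(x_0-\zeta)\in X^{**}$. Let $U$ be any open ball about $x_0$ of radius at most $r/2$. Then (3) gives
$$\xi(f)\ge\|f\|\qquad\text{for }x\in C\cap\overline U,\ f\in N(x).\tag{4}$$
Multiply $e$ by a positive constant, independent of $U$, so that $f_0(e)>\xi(f_0)$. Let
$$A=\{x\in C\cap U:\ \xi(f)<f(e)\text{ for some }f\in N(x)\},\qquad S=\overline A .$$
Then $x_0\in A$. By (4) and (1), each $x\in S$ has an $f\in N(x)$ with $\|f\|\le1$ and $f(e)\ge1$. Hence $f_x(e)\ge1$ at every smooth point in $S$, and (A) will follow once we find such a point.

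For a positive integer $k$ and a unit vector $v\in X$, put
$$H_k=\{h\in X^*:\|h\|\le k,\ h(e)=1\},$$
$$Z(v,k)=\{x\in C:\ (h-h')(v)\ge 1/k\text{ for some }h,h'\in N(x)\cap H_k\}.$$
By (1), $Z(v,k)$ is closed.

Suppose $x\in S$ is not smooth, and take $f\in N(x)$ with $f(e)=1$. By (4), $N(x)$ contains no line, so it contains an $h$ linearly independent of $f$. For small $t>0$, $(f+th)/(1+th(e))$ is a second element of $N(x)$ with value $1$ at $e$. Thus $x\in Z(v,k)$ for some $k$ and some $v$ in a fixed countable dense subset of the unit sphere.

By Baire's theorem in $S$, it now suffices to fix $v$, $k$ and $x\in A$, and to show that $x$ is a limit of points of $A\setminus Z(v,k)$.

*Step 2: an almost extreme price.* Let $B=\{f\in N(x):f(e)=1\}$. Since $x\in A$, there is $\beta\in(0,1/3)$ with $\inf_B\xi<1-3\beta$. Choose $\eta\in(0,1)$ with
$$4k\eta(\|\xi\|+\|e\|)\le\beta .$$
Let $\theta(s)=\sqrt{1+s^2}$ and $\Delta(a,s)=\theta(a)-\theta(s)-\theta'(s)(a-s)\geq 0$. By strict convexity,
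$$d=\min\{\Delta(a,s):|a|\le k,\ |s|\le1,\ |a-s|\ge1/(2k)\}>0 .$$
Define $G(f)=\xi(f)-\beta\theta(f(v))$ on $B$. By (4), $G(f)\ge(1-\beta)\xi(f)-\beta$. So $m=\inf_BG$ is finite, and $m<1-3\beta$. Pick $f_1\in B$ with
$$G(f_1)<\min\{1-3\beta,\ m+\beta\eta d\}.$$
Then
$$\|f_1\|\le\xi(f_1)<\frac{1-2\beta}{1-\beta}\le1-\beta .$$
Consider the weak\* compact convex sets
$$L_\pm=\{h\in N(x)\cap H_k:\ \pm(h-f_1)(v)\ge1/(2k)\}.$$
We claim that $f_1\notin\eta L_\pm+N(x)$. Otherwise, evaluating at $e$ shows that $f_1=\eta h+(1-\eta)f'$ with $h\in L_\pm$ and $f'\in B$. With $s=f_1(v)$ we obtain
$$\begin{aligned}m&\le\eta G(h)+(1-\eta)G(f')\\&=G(f_1)-\beta\big[\eta\Delta(h(v),s)+(1-\eta)\Delta(f'(v),s)\big]\le G(f_1)-\beta\eta d<m,\end{aligned}$$
which is absurd.

*Step 3: a feasible direction.* Let $K=\bigcup_{t>0}t(C-x)$, a convex cone. Suppose $L_+\neq\emptyset$. The convex set $\eta L_++N(x)$ is weak\* closed, so some $p_+\in X$ separates it strictly from $f_1$. This means that $p_+$ is nonpositive on $N(x)$ and that
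$$f_1(p_+)>\eta\max_{h\in L_+}h(p_+).$$
By the bipolar theorem, $p_+\in\overline K$. Since $L_+$ is bounded, the strict inequality survives a small perturbation, and we may take $p_+\in K$. Now $f_1(p_+)\le0$, so the maximum is negative, and we scale $p_+$ to make it $-1$. Then $f_1(p_+)>-\eta$. If $L_+=\emptyset$, put $p_+=0$.

Define $p_-$ in the same way, and let $p=p_++p_-\in K$. Every element of $N(x)$ is nonpositive on $K$, so
$$f_1(p)>-2\eta,\qquad h(p)\le-1\quad\text{for }h\in L_+\cup L_- .\tag{5}$$

*Step 4: the approximating points.* For small $t>0$ we have $x+tp\in C$ and $f_1(x+tp)\ge\alpha(f_1,C)-2\eta t$. The Brøndsted-Rockafellar theorem gives $y_t\in C$ and $g_t\in N(y_t)$ with
$$\|y_t-x-tp\|\le t/(2k),\qquad\|g_t-f_1\|\le4k\eta .$$
Then $\xi(g_t)-g_t(e)<(1-\beta)-1+\beta=0$. Since $y_t\to x$ as $t\to0$, we have $y_t\in A$ for small $t$.

Suppose $y_{t_j}\in Z(v,k)$ along a sequence $t_j\to0$. Then there are $h_j\in N(y_{t_j})\cap H_k$ with $|(h_j-f_1)(v)|\ge1/(2k)$. Moreover,
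$$0\le h_j(y_{t_j}-x)\le t_jh_j(p)+t_j/2 .$$
By (1), a weak\* cluster point $h$ of $(h_j)$ lies in $L_+\cup L_-$, and it satisfies $h(p)\ge-1/2$. This contradicts (5). Hence $y_t\in A\setminus Z(v,k)$ for all small $t$. ‖

For the converse we need a supply of sets without smooth points. With a view to Section 4, we construct them in a dual pair $[E,F]$. This is either $[X,X^*]$, with the norm topology on $E$, or $[X^*,X]$, with the weak\* topology on $E$. Normal cones and subdifferentials are taken in $F$, and $f(y)$ denotes the pairing of $f\in F$ with $y\in E$.

Let $P_1,P_2,\dots$ be nonempty finite subsets of $F$ such that

(P1) $\|f\|=4^n$ for all $f\in P_n$, and $\operatorname{co}P_n$ contains some $b_n$ with $\|b_n\|\le2^{-n}$.

Put
$$\varphi_n(y)=\max_{f\in P_n}f(y),\qquad\psi_n=\sum_{m>n}\varphi_m,\qquad\varphi=\psi_0 .$$
Since $\varphi_m-b_m\ge0$ and $\sum b_m$ converges in $F$, each $\psi_n$ is a lower semicontinuous sublinear function with values in $(-\infty,\infty]$. Write $\operatorname{dom}\varphi=\{\varphi<\infty\}$. Assume further that

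(P2) no nonzero $f\in F$ is bounded above on $\operatorname{dom}\varphi$;

(P3) for each $n$ and $f\in P_n$ there is $y\in E$ with $\|y\|\le1$, $f(y)\le-4^n/2$ and $\psi_n(y)\le1$.

**Lemma.** *Assume (P1)–(P3). Let $q$ be a continuous sublinear function on $E$, let $\Phi=\varphi+q$, and let $c>\inf\Phi$. Then $Y=\{\Phi\le c\}$ is closed and convex and has empty norm-interior. For each $x\in Y$, the cone $N_Y(x)$ is either $\{0\}$ or infinite dimensional, and it is $\{0\}$ if $\Phi(x)<c$.*

*Proof.* Clearly $Y$ is closed and convex. Suppose it contains the closed ball of radius $\rho>0$ about $x$. The function $q$ dominates an element of $F$, and $\varphi_n(y)\le\varphi(y)+\|y\|$ by (P1). So all the $\varphi_n$ have a common upper bound $M$ on this ball. Choose $f\in P_n$ with $f(x)=\varphi_n(x)\ge-\|x\|$. Then $\rho4^n\le M+\|x\|$, which fails for large $n$.

Next let $0\ne f\in N_Y(x)$. The open convex set
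$$\{(s,t)\in\mathbb R^2:\ \Phi(y)-c<s\text{ and }f(y)-f(x)>t\text{ for some }y\}$$
omits the origin. Hence there are $\lambda,\mu\ge0$, not both zero, with
$$\mu(f(y)-f(x))\le\lambda(\Phi(y)-c)\qquad(y\in\operatorname{dom}\varphi).$$
Here $\lambda>0$ by (P2), and then $\mu>0$ because $\inf\Phi<c$. Taking $y=x$ gives $\Phi(x)=c$, and so $(\mu/\lambda)f\in\partial\Phi(x)$. Conversely, $\partial\Phi(x)\subset N_Y(x)$ when $\Phi(x)=c$. Thus
$$N_Y(x)=\{0\}\ \text{ if }\Phi(x)<c,\qquad N_Y(x)=\{0\}\cup\mathbb R_+\partial\Phi(x)\ \text{ if }\Phi(x)=c.\tag{6}$$

Suppose $\partial\Phi(x)\ne\emptyset$. By the sum rule, there is $w_n\in\partial\psi_n(x)$ for each $n$, and $w_n\le\psi_n$ by sublinearity. Fix $h_0\in\partial q(x)$, and choose $h_m\in P_m$ with $h_m(x)=\varphi_m(x)$. Then
$$u_n=h_0+h_1+\dots+h_n+w_n\in\partial\Phi(x).$$
For the vector $y$ that (P3) associates with $h_n$,
$$u_n(y)\le\|h_0\|+4^n/3-4^n/2+1 .$$
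Hence $\|u_n\|\to\infty$. If the $u_n$ lay in a finite dimensional space, a subsequence of $u_n/\|u_n\|$ would converge to some $u\ne0$. Since $u_n\le\Phi$, we would have $u\le0$ on $\operatorname{dom}\varphi$, contrary to (P2). ‖

We can now show that Theorem 1 is sharp.

**Theorem 2.** *Let $D$ be a nonempty closed convex subset of a Banach space, and suppose $D$ is not thick. Then $D$ is contained in a closed convex set that has empty interior and no smooth point.*

*Proof.* The set $D$ has empty interior. If every point of $D$ is a support point, then $D$ itself will do, by (2). So we may assume, after a translation, that $0\in D$ and $N_D(0)=\{0\}$. Then $\bigcup_{t>0}tD$ is dense in $X$.

For $0<\varepsilon\le1$, let $T_\varepsilon=\{f:\|f\|=1,\ \alpha(f,D)\le\varepsilon\}$. We claim that $\operatorname{co}T_\varepsilon$ contains an element of norm at most $\varepsilon$. If not, there is $\xi\in X^{**}$ with $\|\xi\|\le1$ and $\xi\ge\varepsilon$ on $T_\varepsilon$. Put $\zeta=-\varepsilon\xi/2$ and $r=\varepsilon^2/2$. For $f\in T_\varepsilon$ we have $\zeta(f)+r\le0\le\alpha(f,D)$. For every other unit $f$ we have $\zeta(f)+r\le\varepsilon<\alpha(f,D)$. So $D$ is thick, a contradiction.

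We choose inductively the sets $P_n$ and, for each $f\in P_n$, a vector $y_f\in\bigcup_{t>0}tD$. At stage $n$, take $t_n\ge1$ such that $t_nD$ contains the finitely many vectors already chosen. Let $\varepsilon=8^{-n}/t_n$. Take a finite subset of $T_\varepsilon$ whose convex hull has an element of norm at most $\varepsilon$, and multiply it by $4^n$ to obtain $P_n$. By density, we can choose $y_f$ for $f\in P_n$ with $\|y_f\|\le1$ and $f(y_f)\le-4^n/2$.

Now (P1) holds, and $\varphi_n\le2^{-n}$ on $t_nD$. This gives (P3). It also gives $\varphi\le1$ on $D$, so that $\operatorname{dom}\varphi$ is dense and (P2) holds. By the Lemma, $\{\varphi\le1\}$ is the required set. ‖

Theorems 1 and 2, together with [10], yield

**Corollary.** *A nonempty closed convex set $D$ in a separable Banach space $X$ fails to be Haar null if and only if every closed convex $C$ with $D\subset C\ne X$ has a smooth point.*

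We return to production. Let $X$ be ordered by a closed convex cone $X_+$, and give $X^*$ and $X^{**}$ the induced orders. A *production set* is a closed convex set $C\ne X$ that contains $-X_+$. It is *irreversible* if $C\cap(-C)=\{0\}$. We say that $C$ has *bounded rates at smooth points* if there is a nonzero $g\in X_+^*$ such that $f_x\ge g$ for every smooth point $x$ of $C$. The hypothesis of [5, Theorem 1] demands this inequality for all supporting functionals of norm one.

**Theorem 3.** *Let $X$ be separable, with $X_+\cap(-X_+)=\{0\}$ and $X_+-X_+$ dense. The following are equivalent.*

*(a) $X^{**}_+$ has a norm-interior point.*

*(b) Every production set has a smooth point.*

*(c) Every production set is the intersection of its supporting half-spaces at smooth points.*

*(d) Every production set with bounded rates at smooth points has a nonempty interior.*

*If (a) fails, there are irreversible production cones $Y$ and $Y'$, both with empty interior, such that $Y$ has no smooth point, while $Y'$ has smooth points and $f_x$ is the same at all of them.*

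*Proof.* Since $X_+^{**}$ is the weak\* closure of $X_+$, (a) says that $X_+$ is thick. So (a) implies (c) by Theorem 1, and (c) implies (b) because $C\neq X$.

That (c) implies (d) is the argument of [5]. Choose $u\in X_+$ with $g(u)>0$. If $\|y+u\|<g(u)$ and $x$ is smooth, then
$$f_x(y)\le-g(u)+\|y+u\|<0\le f_x(x).$$
Hence $y\in C$.

It remains to construct $Y$ and $Y'$ when (a) fails, for they violate (b) and (d). Note that $X$ is then infinite dimensional.

Let $(u_j)$ be dense in the positive part of the unit ball, and put $e=\sum2^{-j}u_j$. Every nonzero $f\in X_+^*$ has $f(e)>0$. So $0$ is a non-support point of $D=e-X_+$, and $D$ is not thick. Let $P_n$ and $\varphi$ be as in the proof of Theorem 2. The members of $P_n$ are bounded above on $D$ and hence positive, so $\varphi\le0$ on $-X_+$. Since $\pm u_j\in2^jD$, the function $\varphi$ is finite on the span of the $u_j$.

Let $(g_j)$ be weak\* dense in the positive part of the dual ball. As $X_+$ is closed and pointed, the $g_j$ separate the points of $X$. Let $g$ be $\sum2^{-j}g_j$, normalized to have norm one. It is strictly positive on $X_+\setminus\{0\}$. Choose $z\ne0$ in the span of the $u_j$ with $g(z)=0$. Then $z\notin X_+$, so $g'(z)<0$ for some $g'\in X_+^*$. Put
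$$\Phi(y)=\varphi(y)+\sum_j2^{-j}\max\{g_j(y),0\}+Mg'(y),$$
where $M>0$ is so large that $\Phi(z)<0$. Let $Y=\{\Phi\le0\}$.

The set $Y$ is a closed convex cone containing $-X_+$. By the Lemma it has empty interior and no smooth point, and $N_Y(z)=\{0\}$. It is irreversible because
$$\Phi(y)+\Phi(-y)\ge\sum_j2^{-j}|g_j(y)|>0\qquad(y\ne0).$$

Finally let $Y'=Y\cap\{g\le0\}$. Since $-e\in Y$ and $g(-e)<0$, the sum rule gives
$$N_{Y'}(x)=N_Y(x)\ \text{ if }g(x)<0,\qquad N_{Y'}(x)=N_Y(x)+\mathbb R_+g\ \text{ if }g(x)=0 .$$
So the smooth points of $Y'$ are exactly the $x\in Y$ with $g(x)=0$ and $N_Y(x)=\{0\}$. The point $z$ is one of them, and $f_x=g$ at each. ‖

*Remark.* For a Banach lattice, (a) holds if and only if $X$ is lattice isomorphic to an AM-space. Indeed, an interior point of $X_+^{**}$ is an order unit, and its order unit norm restricts to an equivalent M-norm on $X$. Conversely, the bidual of an AM-space is an AM-space with unit. Condition (a) also holds in the self-adjoint part of a C\*-algebra, for example the compact operators on $\ell^2$, since the bidual has a unit.

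## 3. Three Examples

The first example makes the construction in the Lemma explicit. The other two show that Theorem 1 cannot be improved in two natural directions.

**Example 1.** Let $1\le p<\infty$. Partition the positive integers into finite sets $I_n$ with $|I_n|\ge8^{np}$, and let
$$Y=\Big\{y\in\ell^p:\ \sum_n4^n\max_{i\in I_n}y_i\le0\Big\}.$$
The goods within a block are perfect complements as inputs and joint products as outputs.

*Claim.* $Y$ is a production set with empty interior, and the supporting prices at any of its support points span an infinite dimensional space.

*Proof.* Let $P_n$ consist of the functionals $y\mapsto4^ny_i$, $i\in I_n$. Their average has norm $4^n|I_n|^{-1/p}\le2^{-n}$, which gives (P1). Finitely supported sequences lie in $\operatorname{dom}\varphi$, which gives (P2). For (P3), take $y$ to be minus the $i$-th unit vector. Finally, $\varphi\le0$ on $-\ell^p_+$, and $\varphi=-4$ at minus the indicator of $I_1$. Apply the Lemma with $q=0$ and $c=0$. ‖

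**Example 2.** In $c_0$, let $Y=\{y:\sum_ny_n^+\le1\}$. The sum is infinite on a dense set, so this production set has empty interior and coincides with its boundary.

*Claim.* The smooth points of $Y$ are dense in $Y$, but its support points are meagre in $Y$.

*Proof.* Density follows from Theorem 1. The proof of (6) used only convexity, (P2) and $c>\inf\Phi$, so (6) applies to $\Phi(y)=\sum y_n^+$. A subgradient at $x$ equals $1$ at each positive coordinate of $x$, and it belongs to $\ell^1$. Hence every support point lies in one of the closed sets
$$\Big\{x\in Y:\sum_{n\le m}x_n^+=1\Big\},\qquad m=1,2,\dots$$
Each of these is nowhere dense in $Y$, as one sees by replacing $x$ with $tx$, $t<1$. ‖

Thus the residuality in Mazur's theorem is lost. This is why the Baire argument for Theorem 1 is run in $S$ rather than in the boundary of $C$.

**Example 3.** Let $\Gamma$ be uncountable. Write an element of the AM-space $c_0(\mathbb N\times\Gamma)$ as $y=(y_n)$ with $y_n\in c_0(\Gamma)$, and let
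$$Y=\Big\{y:\sum_n\|y_n^+\|\le1\Big\}.$$

*Claim.* $Y$ is a thick production set with a non-support point, but it has empty interior and no smooth point.

*Proof.* The set $Y$ contains the negative cone, so it is thick by the Remark. It contains the unit vectors and their negatives, so $0$ is a non-support point. Its interior is empty as in Example 2.

Let $x$ be a support point. By (6), the defining function has a subgradient $h=(h_n)\in\ell^1(\mathbb N\times\Gamma)$ at $x$. Such an $h$ is a subgradient exactly when each $h_n$ is a subgradient of $u\mapsto\|u^+\|$ at $x_n$. In particular, $\|h_n\|=1$ whenever $x_n^+\ne0$. Hence $x_n\le0$ for some $n$. This $x_n$ vanishes at uncountably many $\gamma\in\Gamma$, and for each of them we may replace $h_n$ by evaluation at $\gamma$. So $x$ is not smooth. ‖

Separability therefore cannot be dropped from Theorems 1 and 3.

## 4. The Dual Pairs of Khan and Peck

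Khan-Peck [5, Theorem 2] extend their result to weak\* closed sets in a dual space, with prices in the predual. We conclude by answering our two questions in that setting for Banach lattices.

Let $X$ be a Banach lattice, not necessarily separable. A production set is now a weak\* closed convex $C\ne X^*$ containing $-X_+^*$. Smooth points and bounded rates are defined with prices in $X$.

**Theorem 4.** *(i) Every production set in $X^*$ with bounded rates at smooth points has a norm-interior point if and only if $X_+^*$ has one.*

*(ii) Every production set in $X^*$ has a smooth point if and only if $X$ is lattice isomorphic to $\ell^1(\Gamma)$ for some set $\Gamma$.*

*Proof.* (i) The "if" part is trivial. Suppose $X_+^*$ has empty interior. We find a production set with empty interior and no smooth point; such a set has bounded rates vacuously.

If $-X_+^*$ has no smooth point, we are done. Otherwise the argument for (2) gives $e\in X_+^*$ with $f(e)>0$ for all nonzero $f\in X_+$. For $0<\varepsilon\le1$, let
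$$T_\varepsilon=\{f\in X_+:\|f\|=1,\ f(e)\le\varepsilon\}.$$
Then $\operatorname{co}T_\varepsilon$ has an element of norm at most $\varepsilon$. If not, some $\xi\in X^*$ with $\|\xi\|\le1$ is at least $\varepsilon$ on $T_\varepsilon$. Then $\xi+(2/\varepsilon)e$ is at least $\varepsilon$ on all positive unit vectors, and so is interior to $X_+^*$.

Taking $\varepsilon=8^{-n}$, we obtain sets $P_n\subset X_+$ that satisfy (P1), with $\varphi\le1$ on $e-X_+^*$. A price bounded above on the cone $\operatorname{dom}\varphi$ is therefore positive and vanishes at $e$, so it is zero. This is (P2). For (P3), take $y\in-X_+^*$ with $\|y\|=1$ and $f(y)=-\|f\|$, and note that $\psi_n(y)\le0$. By the Lemma, $\{\varphi\le1\}$ is the required set.

(ii) Suppose every production set has a smooth point. By the proof of (i), $X_+^*$ has an interior point $u$. Then $f\mapsto|f|(u)$ is an equivalent AL-norm on $X$. So $X$ is the direct sum of a band lattice isomorphic to some $\ell^1(\Gamma)$ and an atomless band $W$. If $W\ne\{0\}$, consider the production set
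$$C=\{y\in X^*:f(y)\le0\text{ for all }f\in W_+\}.$$
Its supporting prices lie in $W_+$. If $f$ supports $C$ at $y$, so does every $f'$ with $0\le f'\le f$. Since $W$ has no atoms, $C$ has no smooth point. Hence $W=\{0\}$.

Conversely, let $C$ be a production set in $\ell^\infty(\Gamma)$, and put
$$\psi(y)=\inf\{t:y-t\mathbf 1\in C\}.$$
This function is finite, convex, Lipschitz and weak\* lower semicontinuous. The space $\ell^1(\Gamma)$ has the Radon-Nikodým property. By Collier's theorem [4], every continuous, weak\* lower semicontinuous convex function on the dual of such a space is Fréchet differentiable on a dense set. Let $y$ be a point of Fréchet differentiability of $\psi$. The derivative lies in $\ell^1(\Gamma)$, being the norm limit of $(1/j)$-subgradients taken from $\ell^1(\Gamma)$.

Since $\psi(y+t\mathbf 1)=\psi(y)+t$, we may assume $\psi(y)=0$. The nonzero prices supporting $C$ at $y$ are positive, and those with $f(\mathbf 1)=1$ are exactly the subgradients of $\psi$ at $y$ that lie in $\ell^1(\Gamma)$. Hence $y$ is smooth. ‖

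The three counterexamples of [5] are set in $[\ell^1,c_0]$, $[\ell^\infty,\ell^1]$ and $[\mathcal M[0,1],\mathcal C[0,1]]$. By Theorem 4, every production set in the second pair has a smooth point. In each of the other two there is a production set with empty norm-interior at which marginal rates of substitution are nowhere defined.

## References

[1] E. Bishop and R. R. Phelps, The support functionals of a convex set, *Proc. Sympos. Pure Math.* 7, American Mathematical Society, 1963, 27-35.

[2] A. Brøndsted and R. T. Rockafellar, On the subdifferentiability of convex functions, *Proc. Amer. Math. Soc.* 16 (1965), 605-611.

[3] G. Choquet, *Lectures on Analysis*, Vol. II, Benjamin, New York, 1969.

[4] J. B. Collier, The dual of a space with the Radon-Nikodým property, *Pacific J. Math.* 64 (1976), 103-106.

[5] M. Ali Khan and N. T. Peck, On the interiors of production sets in infinite dimensional spaces, BEBR Faculty Working Paper No. 1374, University of Illinois, 1987.

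[6] M. Ali Khan and R. Vohra, On approximate decentralization of Pareto optimal allocations in locally convex spaces, *J. Approx. Theory* 52 (1988), 149-161.

[7] S. Mazur, Über konvexe Mengen in linearen normierten Räumen, *Studia Math.* 4 (1933), 70-84.

[8] J. Rainwater, Yet more on the differentiability of convex functions, *Proc. Amer. Math. Soc.* 103 (1988), 773-778.

[9] D. Ravasini, Haar null closed convex sets in separable Banach spaces, *Bull. London Math. Soc.* 55 (2023).

[10] D. Ravasini, A topological characterisation of Haar null convex sets, *Proc. Amer. Math. Soc.* 151 (2023).

[11] M. E. Verona, More on the differentiability of convex functions, *Proc. Amer. Math. Soc.* 103 (1988), 137-140.

[12] C. Zălinescu, *Convex Analysis in General Vector Spaces*, World Scientific, River Edge, NJ, 2002.
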